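# A short proof of the eigenspace bound for the structure preserving shift-invert infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For delay eigenvalue problems with Hamiltonian symmetry, Appeltans and Michiels introduced an Arnoldi method whose shift-invert transformation merges the eigenvalues $\lambda$ and $-\lambda$. Their main theorem assumes a shift that is not an eigenvalue, a real starting function and a simple eigenvalue $\lambda\neq0$. It states that the Krylov subspace meets the span of the eigenfunctions for $\pm\lambda$ in dimension at most one. Their proof goes through the neutrality of the Krylov subspace with respect to a bilinear form. We show that no bilinear form is needed: the theorem follows from one polynomial division and the rank–nullity theorem, as in the classical proof that a cyclic matrix is nonderogatory. This argument allows every starting function and every eigenvalue, including multiple eigenvalues and zero. We also give a separate short proof of neutrality that avoids the explicit formula for the shift-invert operator. All results concern exact arithmetic and shifts that are not eigenvalues.

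## 1. Introduction

This note concerns the non-linear eigenvalue problem (NLEVP)

$$
M(\lambda)v=0,\qquad M(\lambda):=\lambda I_{2n}-\sum_{k=-K}^{K}H_ke^{\lambda\tau_k}, \tag{1.1}
$$

in the unknowns $\lambda\in\mathbb C$ and $v\in\mathbb C^{2n}\setminus\{0\}$. Here $0=\tau_0<\tau_1<\dots<\tau_K$ and $\tau_{-k}:=-\tau_k$. The matrices $H_k\in\mathbb R^{2n\times2n}$ obey the following symmetry throughout.

**Assumption 1.1.** For $k=-K,\dots,K$,

$$
(JH_k)^\top=JH_{-k},\qquad\text{where } J:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$

Such problems arise in level set methods for the $\mathcal H_\infty$-norm of a time-delay system, where one must decide whether (1.1) has eigenvalues on the imaginary axis [7]. This calls for eigensolvers that respect the pairing of $\lambda$ with $-\lambda$. Mehrmann and Watkins [6] designed a shift-invert Arnoldi method of this kind for matrices. Appeltans and Michiels [1] extended it to (1.1). They represent the NLEVP by a linear operator $\mathcal H$ on a function space and build a Krylov subspace of $\mathcal R_\sigma^{-1}=(\mathcal H^2-\sigma^2)^{-1}$, where the shift $\sigma$ is not an eigenvalue.

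Their main theorem [1, Theorem 3.5] reads as follows. If the starting function is real-valued, $\lambda\ne0$ is a simple eigenvalue, and $\varphi_\pm$ are eigenfunctions for $\pm\lambda$, then the Krylov subspace meets $\operatorname{span}\{\varphi_+,\varphi_-\}$ in dimension at most one. The proof in [1], the only earlier one we know of, adapts a matrix argument of Mehrmann, Schröder and Simoncini [5, Lemma 2.3]. It has three stages.

1. An explicit formula for $\mathcal R_\sigma^{-1}$ and a long computation with iterated integrals show that this operator is self-adjoint for a certain bilinear form.
2. The form is shown to be anti-symmetric. Consequently the Krylov subspace is *neutral*, which means that the form vanishes on it.
3. The value of the form at $(\varphi_+,\varphi_-)$ is expressed through a left eigenvector and $M'(\lambda)$. It is nonzero because $\lambda$ is simple.

Our aim is to replace all three stages by a dimension count. The idea behind the count is classical. It is the reason why an unreduced Hessenberg matrix has one-dimensional eigenspaces [2, Section 7.4], and it is the easy direction of Hautus's controllability test [4]. Our contribution is the observation that it yields the theorem of [1], without the hypotheses on $\lambda$ and on the starting function. Neutrality remains of interest, because the algorithm of [1] enforces it during orthogonalization, so we give a short proof of it too. No cited result is used in any proof below.

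Section 2 contains the dimension count and the construction of $\mathcal R_\sigma^{-1}$. Section 3 proves the main theorem. Section 4, on which that proof does not depend, treats neutrality. Section 5 concludes.

## 2. Preliminary results

Spans and dimensions are taken over $\mathbb C$, and a scalar added to an operator stands for that multiple of the identity. Sums without limits run over $k=-K,\dots,K$.

### 2.1. Krylov subspaces of an arbitrary linear map

Let $V$ be a complex vector space, possibly of infinite dimension. For a linear map $A:V\to V$, a vector $x\in V$ and an integer $m\ge1$, put

$$
\mathrm K_m(A,x):=\operatorname{span}\{x,Ax,\dots,A^{m-1}x\}.
$$

**Lemma 2.1.** *For every $\mu\in\mathbb C$,*

$$
\dim\big(\mathrm K_m(A,x)\cap\ker(A-\mu)\big)\le1 .
$$

*Proof.* Write $W=\mathrm K_m(A,x)$. Each element of $W$ equals $p(A)x$ for a polynomial $p$ of degree less than $m$. Division by $z-\mu$ gives $p(z)=p(\mu)+(z-\mu)q(z)$, and $q(A)x\in W$. Hence

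$$
W\subseteq\operatorname{span}\{x\}+(A-\mu)W .
$$

So the linear map $(A-\mu)|_W:W\to V$ has rank at least $\dim W-1$. By rank–nullity, its kernel has dimension at most one. $\square$

The proof does not require $W$ to be invariant under $A$, or its $m$ generators to be independent.

### 2.2. The operator formulation of the NLEVP

This subsection defines the operators of [1] and checks that $\mathcal R_\sigma^{-1}$ exists. These facts are known [1, 7], and they are needed to state the theorem.

Let $X:=C([-\tau_K,\tau_K],\mathbb C^{2n})$, and define

$$
\mathcal H\varphi:=\varphi',\qquad D(\mathcal H):=\Big\{\varphi\in X:\ \varphi'\in X,\ \ \varphi'(0)=\sum_kH_k\varphi(\tau_k)\Big\}. \tag{2.1}
$$

For $\sigma\in\mathbb C$ put

$$
\mathcal R_\sigma:=(\mathcal H-\sigma)(\mathcal H+\sigma)=\mathcal H^2-\sigma^2,\qquad D(\mathcal R_\sigma):=\{\varphi\in D(\mathcal H):\mathcal H\varphi\in D(\mathcal H)\}.
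$$

**Proposition 2.2.** *The eigenvalues of $\mathcal H$ are those of (1.1), and they form a set that is invariant under $\lambda\mapsto-\lambda$. If $\sigma$ is not an eigenvalue, then $\mathcal R_\sigma:D(\mathcal R_\sigma)\to X$ is bijective.*

*Proof.* For $s\in\mathbb C$ and $f\in X$, the solutions of $\varphi'-s\varphi=f$ are

$$
\varphi(\theta)=e^{s\theta}v+g(\theta),\qquad v\in\mathbb C^{2n},\qquad g(\theta):=\int_0^\theta e^{s(\theta-\eta)}f(\eta)\,\mathrm d\eta .
$$

Such a solution lies in $D(\mathcal H)$ exactly when

$$
M(s)v=\sum_kH_kg(\tau_k)-f(0).
$$

Thus $\mathcal H-s:D(\mathcal H)\to X$ is bijective if $M(s)$ is nonsingular. If $M(s)$ is singular, the case $f=0$ shows that $s$ is an eigenvalue of $\mathcal H$.

Assumption 1.1 gives $(JM(s))^\top=JM(-s)$, so $\det M(s)=\det M(-s)$. This proves the symmetry. In particular, if $\sigma$ is not an eigenvalue, then neither is $-\sigma$, and $\mathcal R_\sigma$ has the inverse $(\mathcal H+\sigma)^{-1}(\mathcal H-\sigma)^{-1}$. $\square$

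## 3. The eigenspace bound for Hamiltonian delay eigenvalue problems

The main theorem now follows by applying Lemma 2.1 to the shift-invert operator.

**Theorem 3.1.** *Suppose that $\sigma\in\mathbb C$ is not an eigenvalue of $\mathcal H$. Let $\phi_1\in X$ and $m\geq1$.*

1. *Every eigenspace of $\mathcal R_\sigma^{-1}$ meets $\mathrm K_m(\mathcal R_\sigma^{-1},\phi_1)$ in dimension at most one.*
2. *If $\lambda$ is any eigenvalue of $\mathcal H$, and $\varphi_+$ and $\varphi_-$ are eigenfunctions for $\lambda$ and $-\lambda$, then*

$$
\dim\Big(\operatorname{span}\{\varphi_+,\varphi_-\}\cap\mathrm K_m(\mathcal R_\sigma^{-1},\phi_1)\Big)\le1 .
$$

*Proof.* The first assertion is Lemma 2.1 with $V=X$ and $A=\mathcal R_\sigma^{-1}$.

For the second, $\mathcal H\varphi_\pm=\pm\lambda\varphi_\pm$ implies that $\varphi_\pm\in D(\mathcal R_\sigma)$ and $\mathcal R_\sigma\varphi_\pm=(\lambda^2-\sigma^2)\varphi_\pm$. Since $\mathcal R_\sigma$ is injective, $\lambda^2\ne\sigma^2$. Both functions therefore lie in the eigenspace of $\mathcal R_\sigma^{-1}$ for $\mu=1/(\lambda^2-\sigma^2)$, and the first assertion applies. $\square$

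For real-valued $\phi_1$ and simple $\lambda\neq0$, the second assertion is [1, Theorem 3.5]. The first assertion contains [1, Corollary 3.6]. The same proof, with a Hamiltonian matrix in place of $\mathcal H$, gives the finite-dimensional version [1, Proposition 2.3]. The choice $\phi_1=\varphi_+$ shows that the bound can be attained.

## 4. Neutrality of the Krylov subspace

The bilinear form used in [1] is

$$
\mathbf B(\varphi,\psi):=\psi(0)^\top\varphi(0)+\sum_{k=1}^K\int_0^{\tau_k}\Big(\psi(\theta)^\top H_{-k}\varphi(\theta-\tau_k)-\psi(\theta-\tau_k)^\top H_k\varphi(\theta)\Big)\mathrm d\theta .
$$

It is a version of Hale's form [3, Section 7.3]. Put $\Omega(\varphi,\psi):=\mathbf B(\varphi,J\psi)$. Using $J^\top=-J$, and taking $\theta-\tau_k$ as the integration variable in the terms with $H_{-k}$, we obtain

$$
\Omega(\varphi,\psi)=\varphi(0)^\top J\psi(0)+\sum_k\omega_k(\varphi,\psi),\qquad
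\omega_k(\varphi,\psi):=\int_0^{\tau_k}\psi(\theta-\tau_k)^\top JH_k\,\varphi(\theta)\,\mathrm d\theta . \tag{4.1}
$$

The integrals are oriented, and the sum includes negative $k$.

We need two identities. The first appears in [1, Appendix A]. The second is the usual Green identity for such forms, and is equivalent to [1, Proposition 2.8]; see [8] for a recent treatment of the retarded case. The saving over [1] comes from applying the second identity twice before inverting, instead of inserting a formula for $\mathcal R_\sigma^{-1}$ into the form.

**Lemma 4.1.** *The form $\Omega$ satisfies*

$$
\Omega(\varphi,\psi)=-\Omega(\psi,\varphi)\qquad\text{for }\varphi,\psi\in X, \tag{4.2}
$$

$$
\Omega(\mathcal H\varphi,\psi)=-\Omega(\varphi,\mathcal H\psi)\qquad\text{for }\varphi,\psi\in D(\mathcal H). \tag{4.3}
$$

*Proof.* Transpose the integrand of $\omega_k$, use Assumption 1.1, and substitute $\eta=\theta-\tau_k$. This gives

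$$
\omega_k(\varphi,\psi)=\int_{\tau_{-k}}^0\varphi(\eta-\tau_{-k})^\top JH_{-k}\,\psi(\eta)\,\mathrm d\eta=-\omega_{-k}(\psi,\varphi).
$$

The first term of (4.1) is anti-symmetric as well, so (4.2) follows.

For (4.3), the product rule and Assumption 1.1 give

$$
\begin{aligned}
\omega_k(\varphi',\psi)+\omega_k(\varphi,\psi')
&=\Big[\psi(\theta-\tau_k)^\top JH_k\,\varphi(\theta)\Big]_{\theta=0}^{\theta=\tau_k}\\
&=\psi(0)^\top JH_k\,\varphi(\tau_k)-\varphi(0)^\top JH_{-k}\,\psi(\tau_{-k}).
\end{aligned}
$$

By the domain condition in (2.1), the sum of these expressions over $k$ is

$$
\psi(0)^\top J\varphi'(0)-\varphi(0)^\top J\psi'(0).
$$

The remaining terms of $\Omega(\varphi',\psi)+\Omega(\varphi,\psi')$ are $\varphi'(0)^\top J\psi(0)+\varphi(0)^\top J\psi'(0)$. Since $J^\top=-J$, the total is zero. $\square$

The next proposition contains [1, Lemma 3.2 and Proposition 3.4]. Its last step, from self-adjointness to neutrality, is the standard argument for skew-Hamiltonian matrices [6, Proposition 3.3], which is also used in [1].

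**Proposition 4.2.** *Suppose that $\sigma\in\mathbb C$ is not an eigenvalue of $\mathcal H$. Then*

$$
\Omega(\mathcal R_\sigma^{-1}\varphi,\psi)=\Omega(\varphi,\mathcal R_\sigma^{-1}\psi)\qquad\text{for }\varphi,\psi\in X. \tag{4.4}
$$

*Moreover, for every $\phi_1\in X$ and $m\ge1$, we have $\mathbf B(\varphi,J\psi)=0$ whenever $\varphi,\psi\in\mathrm K_m(\mathcal R_\sigma^{-1},\phi_1)$.*

*Proof.* Let $u=\mathcal R_\sigma^{-1}\varphi$ and $w=\mathcal R_\sigma^{-1}\psi$. The functions $u$, $w$, $\mathcal Hu$ and $\mathcal Hw$ all lie in $D(\mathcal H)$, so (4.3) gives

$$
\Omega(u,\mathcal H^2w)=-\Omega(\mathcal Hu,\mathcal Hw)=\Omega(\mathcal H^2u,w).
$$

Subtracting $\sigma^2\Omega(u,w)$ from both ends yields (4.4).

Now put $x_i=\mathcal R_\sigma^{-i}\phi_1$ for $i\ge0$. By (4.4), $\Omega(x_i,x_j)$ depends only on $i+j$, so it is symmetric in $i$ and $j$. By (4.2), it is also anti-symmetric. Hence it is zero, and bilinearity finishes the proof. $\square$

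## 5. Conclusions and outlook

The eigenspace bound of Appeltans and Michiels holds because a Krylov subspace is generated by a single vector. In its proof, the Hamiltonian symmetry serves only to ensure that $-\lambda$ is an eigenvalue and that $-\sigma$ is not. Neutrality does rely on the symmetry, and it follows from the product rule without a separate case for $\sigma=0$.

Like the statements of [1] that they recover, our results concern exact Krylov subspaces. They do not make the extra orthogonalization in that algorithm unnecessary. Under rounding, the computed subspace need not be a Krylov subspace of $\mathcal R_\sigma^{-1}$, whereas neutrality can still be enforced to working precision, and the experiments in [1, Section 6.1] show the benefit of doing so. A quantitative account of this effect would require a rounding error analysis, which we have not attempted.
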